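\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pj}{\mathbb{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\mk}{\mathbf{k}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bD}{\bar D}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assm}[thm]{Assumption}

\title{A Short Proof That Diffusion Models Learn Mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatmiry, Kelner and Lee proved that a diffusion model can learn, in quasi-polynomial time, any Gaussian location mixture in $\R^n$ whose mixing measure lives on $k$ balls of bounded radius and satisfies a minimum weight condition. We give a short, elementary proof of this guarantee. Instead of approximating the score by polynomials, we estimate the density, which is linear in the mixing measure, by ridge regression. Smoothing and differentiating the estimate then gives the score. The argument needs no noise sensitivity, hypercontractivity, piecewise approximation, set cover or stochastic calculus. It also improves the bound: for total variation error $\ep$ and balls of radius $R$ in units of the noise, the exponent in the running time drops from $\ln^7(1/\ep)+R^6\ln^4(1/\ep)$ to $\ln(1/\ep)+R^2$.
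\end{abstract}

\tableofcontents

\section{Introduction and main results}

We are given independent samples from a distribution on $\R^n$ of the form
\[
P_0=Q_0*\cN(0,\sigma_0^2I_n),
\]
where $\sigma_0$ is known and the mixing measure $Q_0$ is not. The task is to build a sampler whose output is within $\ep$ of $P_0$ in total variation (TV) distance. When $Q_0$ has $k$ atoms this is the classical problem of learning a mixture of $k$ spherical Gaussians. \citet{gkl} solved it in quasi-polynomial time for a much larger, nonparametric class, in which each atom may be spread arbitrarily over a ball.

Their algorithm is a diffusion model, so it must learn the score, or gradient of the log-density, of $P_0$ after various amounts of noise have been added. Most of their proof is spent on showing that these scores are close to piecewise polynomials and that regression finds those polynomials. We show that both steps can be avoided.

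\subsection{Main results}

Write $B_r(x)$ for the closed Euclidean ball with center $x$ and radius $r$.

\begin{assm}[$k$-locality, \citealp{gkl}]\label{a:local}
For parameters $R_0\ge1$, $D$, $k$ and $\alpha_{\min}$:
\begin{enumerate}
\item each ball of radius $R_0$ centered in $\supp Q_0$ has $Q_0$-mass at least $\alpha_{\min}$;
\item some $k$ balls of radius $R_0$ cover $\supp Q_0$;
\item $\supp Q_0\subseteq B_D(0)$.
\end{enumerate}
\end{assm}

\begin{thm}\label{t:main}
Let Assumption~\ref{a:local} hold, let $0<\ep\le\min\{\frac12,\frac{\sigma_0}{R_0},\frac1D,\frac1n,\alpha_{\min}\}$, and let $0<\delta\le\frac1{10}$. With probability at least $1-\delta$ over its learning part, Algorithm~\ref{alg} generates from a distribution within TV distance $\ep$ of $P_0$. Its sample size, learning time and time per generated point are at most
\[
\Big(n\ln\frac1\delta\Big)^{O\left(\ln\frac1\ep+\left(\frac{R_0}{\sigma_0}\right)^2\right)}.
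\]
On the same event it also finds an explicit function within $L^1$ distance $\ep$ of the density of $P_0$.
\end{thm}

This contains the guarantee of \citet[Theorem 1.2]{gkl}, whose exponent is
\[
O\Big(\big(\ln^3\tfrac1\ep+(R_0/\sigma_0)^6\big)\ln^4\tfrac1\ep\Big).
\]
The condition $\delta\le\frac1{10}$ only keeps the base of the power above $2$; for larger $\delta$, use $\frac1{10}$.

\begin{algorithm}[ht]
\caption{A diffusion model with scores from density estimates (in units where $\sigma_0=1$)}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\ep$, $\delta$, $R_0/\sigma_0$ and samples from $P_0$. The parameters are set in \eqref{e:params}.
\Statex \textbf{Learning}
\State Let $c_1=\dots=c_K=0$. \Comment{Warm starts}
\For{$\sigma=2^J,2^{J-1},\dots,1$}
\State Fit $\wh q$ to the density of $Q_0*\cN(0,\sigma^2I_n)$ by ridge regression \eqref{e:ridge} around $c_1,\dots,c_K$.
\State For $v>\sigma^2$, let $\wh f_v$ denote the denoiser \eqref{e:fhat} obtained from $\wh q$.
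\If{$\sigma>1$}
\State Draw fresh $y_1,\dots,y_K\sim Q_0*\cN(0,4\sigma^2I_n)$ and set $c_j=\wh f_{4\sigma^2}(y_j)$ for all $j$.
\EndIf
\EndFor
\Statex \textbf{Generation}
\State Run the discretized reverse diffusion \eqref{e:sampler} for $S$ steps with the final denoisers. Output $z_S$.
\end{algorithmic}
\end{algorithm}

Gatmiry, Kelner and Lee phrase their theorem for a particular algorithm. Algorithm~\ref{alg} keeps its architecture: it lowers the noise gradually, maintains warm starts by denoising, and generates by reverse diffusion. It differs in how it estimates scores, in its time grid, and in never pruning the warm starts. The whole proof of Theorem~\ref{t:main} is in Sections~\ref{s:diffusion}--\ref{s:warm}. For readers interested in the original estimator, Appendix~\ref{s:original} gives a separate short analysis of it.

For sets with small covering number, such as low-dimensional manifolds, we can remove a seventh power from the exponent in \citet[Corollary 1.3]{gkl}.

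\begin{cor}\label{c:cover}
Let $\sigma_0=1$, $D\ge1$, $0<\ep<\frac12$ and $0<\delta\le\frac1{10}$, and let $R_0,C>1$ be constants. If Assumption~\ref{a:local} holds with $k\le C^l$ and $\alpha_{\min}=\ep/C^l$, then with probability at least $1-\delta$ one can learn $P_0$ to TV distance $\ep$ with time and samples $(n\ln\frac1\delta)^{O(l+\ln(nD/\ep))}$.
\end{cor}

The minimum weight condition is still used, and we do not claim that the new exponent is optimal.

\subsection{Related work}

\paragraph{Learning mixtures of Gaussians.}
The proof of \citet{gkl} is the only earlier one we know of for $k$-local mixtures. We take from it the idea of refining warm starts by denoising, and the geometric Lemma~\ref{l:nearest}, which we reprove. \citet{cks} use piecewise polynomial scores for finite mixtures with general covariances, and \citet{ckmm} convert score estimates into a form of density estimate. For $k$ atoms, \citet{dk20} gave a quasi-polynomial algorithm. Later, \citet{dk24} reached polynomial time when all means lie in one ball of radius $O(\sqrt{\ln k})$, by estimating the Hermite expansion of the density. That expansion is classical \citep[see][]{wy}, and we use it too.

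\paragraph{Fitting densities around rough centers.}
Two recent papers, whose learning theorems concern finite mixtures, are closest to our Section~\ref{s:density}. \citet{ck} obtain a list of reference Gaussians from earlier crude estimation or list-decoding algorithms. They fit a sum of these Gaussians times sums of squares of polynomials, by maximizing a regularized likelihood over positive semidefinite matrices. \citet{dd} learn $k$ atoms with arbitrary weights in polynomial time, which is stronger than Theorem~\ref{t:main} in that case. They construct a cover and assign samples to its cells. Leakage between cells can make the Hermite series of a cell diverge, and they repair this by a conformal resummation.

The use of Gaussians times polynomials around rough centers is therefore not new. What shortens the proof here is that the fit is a single linear system, and that the same fit, once differentiated, supplies the centers. The fit is an instance of the least-squares density ratio estimator of \citet{khs}.

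\paragraph{Diffusion models.}
It is well known that accurate scores give accurate samples \citep{cclls,benton}. We use the ancestral sampler of \citet{song} in the coordinates of stochastic localization \citep{eldan,ems,montanari}. Since any polynomial number of steps will do, a crude discrete-time analysis suffices; \citet{rp} give sharper arguments of this kind. Plugging a density estimate into Tweedie's formula is a standard device of empirical Bayes \citep{robbins,wwy}.

\subsection{Notation}\label{s:notation}

Divide all samples by $\sigma_0$, so that from now on the noise has variance $1$ and $Q_0$ denotes the rescaled mixing measure. Put
\[
R=R_0/\sigma_0,\qquad L=\ln(1/\ep),\qquad \bD=\ep^{-2}.
\]
Since $D/\sigma_0\le DR_0/\sigma_0\le\ep^{-2}$, we have $\supp Q_0\subseteq B_{\bD}(0)$.

Finitely many points are \emph{$r$-warm starts} if every point of $\supp Q_0$ is within distance $r$ of one of them. For the analysis, fix a maximal set $\cA\subseteq\supp Q_0$ with pairwise distances greater than $2R$. The balls $B_R(a)$, $a\in\cA$, are disjoint, so
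\begin{equation}\label{e:net}
Q_0(B_R(a))\ge\ep\ \text{ for } a\in\cA,\qquad |\cA|\le1/\ep,\qquad \cA\text{ is a set of $2R$-warm starts}.
\end{equation}

Let $\gamma_{c,v}$ be the density of $\cN(c,vI_n)$, and let $\gamma_c=\gamma_{c,1}$. Throughout, $\mu\sim Q_0$, and $\xi,\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors. Let $q_v$ be the density of $Y=\mu+\sqrt v\,\xi$. Then $q_1$ is the density of $P_0$, and adding noise to the data gives samples from $q_v$ for any $v\ge1$. Differentiating under the integral sign gives Tweedie's formula,
\begin{equation}\label{e:tweedie}
f_v(y):=\E[\mu\mid Y=y]=y+v\,\nabla q_v(y)/q_v(y).
\end{equation}
So learning the score is the same as learning the \emph{denoiser} $f_v$, which takes values in $B_{\bD}(0)$.

For $\mk\in\mathbb N_0^n$, let $|\mk|$ be the sum of its entries. The Hermite polynomials $h_\mk=(-\partial)^\mk\gamma_0/(\sqrt{\mk!}\,\gamma_0)$ are orthonormal in $L^2(\gamma_0)$, and
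\begin{equation}\label{e:hermite}
\frac{\gamma_u}{\gamma_0}=\sum_\mk\frac{u^\mk}{\sqrt{\mk!}}\,h_\mk,
\qquad
\sum_{|\mk|=i}\frac{u^{2\mk}}{\mk!}=\frac{|u|^{2i}}{i!},
\qquad
\E_{\gamma_0}h_\mk^4\le16^{|\mk|}.
\end{equation}
The first two are the generating function and the multinomial theorem. For the third it suffices to take $n=1$. Then $h_j(x)=\E(x+\mathrm i\xi)^j/\sqrt{j!}$, and Jensen's inequality gives $\E h_j^4\le\E(\xi_0^2+\xi_1^2)^{2j}/j!^2=4^j\binom{2j}j\le16^j$.

Running times count real arithmetic operations, elementary functions and random draws at unit cost.

\section{Proof overview}

Take the mixture $\frac12\cN(-a,1)+\frac12\cN(a,1)$ on the line. Its denoiser $a\tanh(ay)$ has poles at distance $\pi/(2a)$ from the real axis, so polynomials approximate it slowly. Its density divided by $\gamma_0$ is the entire function $e^{-a^2/2}\cosh(ay)$, whose Hermite coefficients are at most $a^j/\sqrt{j!}$. The difficulty comes from the division in \eqref{e:tweedie}, so we approximate first and divide last. There are three steps.

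\begin{itemize}
\item \textbf{Warm starts give the density} (Section~\ref{s:density}). Expand each component of the mixture around a nearby warm start, and average the expansions over $Q_0$. This puts the density close to a known linear space, and ridge regression finds a good element of that space. We never decide which warm start a sample belongs to, so there are no cell boundaries to control.

\item \textbf{The density gives the score} (Section~\ref{s:diffusion}). After Gaussian smoothing, functions that are close in $L^1$ also have gradients that are close in $L^1$. The quotient in \eqref{e:tweedie} is then accurate outside a set of small probability.

\item \textbf{The score gives better warm starts} (Section~\ref{s:warm}). At noise level $\sigma$, a denoised sample usually lies within $O(R+\sigma\sqrt L)$ of the mean that produced it. This radius does not depend on the previous warm starts, so we can halve $\sigma$ and repeat.
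\end{itemize}

After $O(L)$ rounds we know $q_1$, and with it all the scores that the sampler needs.

\section{Diffusion models}\label{s:diffusion}

\subsection{Convergence of the sampler}

Given an integer $S$ and estimates $\wh f_v$ of the denoisers, the sampler is
\begin{equation}\label{e:sampler}
z_1=\frac{\xi_0}{\sqrt S},\qquad
z_{i+1}=z_i+\frac1S\,\wh f_{S/i}\Big(\frac Si z_i\Big)+\frac{\xi_i}{\sqrt S}\qquad(1\le i<S).
\end{equation}
In the variables $y_i=Sz_i/i$, this is the variance-exploding reverse diffusion, discretized at the variances $S,S/2,S/3,\dots,1$.

\begin{lem}[Scores give samples]\label{l:sampler}
If $S\ge4\bD^2$, then the law $\wh P$ of $z_S$ satisfies
\[
\KL(P_0\,\|\,\wh P)\le\frac{17\bD^4}S+\frac12\max_{1\le i<S}\E_{q_{S/i}}\big|\wh f_{S/i}-f_{S/i}\big|^2 .
\]
\end{lem}

\begin{proof}
Compare \eqref{e:sampler} with the process $Z_0=0$, $Z_{i+1}=Z_i+\mu/S+\xi_i/\sqrt S$. It has $Z_S\sim P_0$ and $Y_i:=SZ_i/i\sim q_{S/i}$. As a function of $\mu$, the likelihood of $Z_1,\dots,Z_i$ is proportional to $\exp(\langle Z_i,\mu\rangle-i|\mu|^2/(2S))$. Hence $m_i:=\E[\mu\mid Z_0,\dots,Z_i]$ equals $f_{S/i}(Y_i)$ for $i\ge1$. Put $\wh m_i=\wh f_{S/i}(Y_i)$ and $\wh m_0=0$.

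Condition on $Z_0,\dots,Z_i$. Let $\nu$ be the law of
\[
\sqrt S\,(Z_{i+1}-Z_i-m_i/S)=u+\xi_i,\qquad u=(\mu-m_i)/\sqrt S .
\]
In the same coordinates, the sampler's step has law $\gamma_b$ with $b=(\wh m_i-m_i)/\sqrt S$. Since $\nu$ has mean zero, $\KL(\nu\|\gamma_b)=\KL(\nu\|\gamma_0)+|b|^2/2$. If $u'$ is an independent copy of $u$, then $\langle u,u'\rangle$ has mean zero and absolute value at most $4\bD^2/S\le1$. Using $\int\gamma_u\gamma_{u'}/\gamma_0=e^{\langle u,u'\rangle}$, and $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\KL(\nu\|\gamma_0)\le\chi^2(\nu\|\gamma_0)=\E e^{\langle u,u'\rangle}-1\le16\bD^4/S^2 .
\]
The chain rule and data processing now give $\KL(P_0\|\wh P)\le16\bD^4/S+\frac1{2S}\sum_{i=0}^{S-1}\E|\wh m_i-m_i|^2$. The term $i=0$ contributes at most $\bD^2/(2S)$.
\end{proof}

\subsection{Computing the score from a density estimate}

Let $\wh q$ be an integrable, possibly signed, estimate of $q_{\sigma^2}$. For $v>\sigma^2$ define
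\begin{equation}\label{e:fhat}
\wh q_v=\wh q*\gamma_{0,v-\sigma^2},\qquad
\wh f_v(y)=\Pi\big(y+v\,\nabla\wh q_v(y)/\wh q_v(y)\big),
\end{equation}
where $\Pi$ is the projection onto $B_{\bD}(0)$. Set $\wh f_v=0$ where $\wh q_v=0$. Our $\wh q$ will be a linear combination of derivatives $\partial^\mk\gamma_{c,\sigma^2}$. The convolution then just replaces $\sigma^2$ by $v$ in each term, so $\wh f_v$ has a closed form.

\begin{lem}[Densities give scores]\label{l:score}
If $\|\wh q-q_{\sigma^2}\|_1\le\eta\le1$ and $t=v-\sigma^2>0$, then
\[
\E_{q_v}|\wh f_v-f_v|\le4v\sqrt{n\eta/t}+4\bD\eta .
\]
\end{lem}

\begin{proof}
Let $g=\wh q_v-q_v=(\wh q-q_{\sigma^2})*\gamma_{0,t}$. Then $\|g\|_1\le\eta$ and $\|\nabla g\|_1\le\eta\|\nabla\gamma_{0,t}\|_1\le\eta\sqrt{n/t}$. Write $s=\nabla q_v/q_v$ and $\wh s=\nabla\wh q_v/\wh q_v$. By \eqref{e:tweedie}, $s(Y)=-\E[\xi\mid Y]/\sqrt v$, so $\E_{q_v}|s|^2\le n/v\le n/t$.

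On the set $\Omega=\{|g|\le q_v/2\}$ we have $\wh q_v\ge q_v/2$ and $\wh s-s=(\nabla g-sg)/\wh q_v$. By Cauchy--Schwarz,
\[
\int_\Omega|\wh s-s|\,q_v
\le2\|\nabla g\|_1+2\int_\Omega|s||g|
\le2\eta\sqrt{n/t}+2\big(\E_{q_v}|s|^2\big)^{1/2}\|g\|_1^{1/2}
\le4\sqrt{n\eta/t}.
\]
On $\Omega$ we have $|\wh f_v-f_v|\le v|\wh s-s|$, because $\Pi$ is $1$-Lipschitz and fixes $f_v$. The complement of $\Omega$ has $q_v$-mass at most $2\|g\|_1\le2\eta$, and there $|\wh f_v-f_v|\le2\bD$.
\end{proof}

\section{Learning the density from warm starts}\label{s:density}

In this section $Q_0$ may be any probability measure for which we know $r$-warm starts $c_1,\dots,c_K$, not necessarily distinct. We estimate $p=q_1$. Define a reference density and a Hilbert norm by
\[
w=\frac1K\sum_{j=1}^K\gamma_{c_j},\qquad \|g\|_*^2=\int\frac{g^2}w .
\]
Cauchy--Schwarz and the bound $\gamma_{c_j}\le Kw$ give, respectively,
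\begin{equation}\label{e:norm}
\|g\|_1\le\|g\|_*\qquad\text{and}\qquad\|\gamma_{c_j}g\|_*\le\sqrt K\,\|g\|_{L^2(\gamma_{c_j})}.
\end{equation}
For a degree $d$, let $\psi$ be the vector of the $M\le K(n+1)^d$ functions
\[
\psi_{j,\mk}(x)=\gamma_{c_j}(x)\,h_\mk(x-c_j)=\frac{(-\partial)^\mk\gamma_{c_j}(x)}{\sqrt{\mk!}},\qquad 1\le j\le K,\quad|\mk|\le d .
\]
Put $H=\sqrt K\,e^{2r^2}$.

\subsection{Approximation}

\begin{lem}\label{l:approx}
We have $\|p\|_*\le H$, and some $\theta^*\in\R^M$ with $|\theta^*|\le H$ satisfies $\|p-\theta^*\cdot\psi\|_*\le2^{-d}H$.
\end{lem}

\begin{proof}
First let $p=\gamma_\mu$ for a single point $\mu\in\supp Q_0$. Take the first $j$ for which $u=\mu-c_j$ has $|u|\le r$. Put $\theta^*_{j,\mk}=u^\mk/\sqrt{\mk!}$, and set the coordinates belonging to other warm starts to zero. By \eqref{e:hermite} and \eqref{e:norm}, $|\theta^*|^2\le e^{r^2}$, $\|p\|_*^2\le Ke^{r^2}$, and
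\[
\|p-\theta^*\cdot\psi\|_*^2\le K\sum_{i>d}\frac{r^{2i}}{i!}\le K\,4^{-d}e^{4r^2}.
\]
In general $p=\int\gamma_\mu\,dQ_0(\mu)$. Average $\theta^*$ over $\mu$; all three bounds persist by Minkowski's inequality.
\end{proof}

\subsection{Ridge regression}

Let $\phi=\psi/w$. Expanding the square gives
\[
\|p-\theta\cdot\psi\|_*^2=\|p\|_*^2-2\,b\cdot\theta+\theta^\top G\theta,
\qquad b=\E_p\phi,\quad G=\E_w\phi\phi^\top .
\]
We can sample from both $p$ and $w$, so we can form estimates $\wh b$ and $\wh G$. We do this entry by entry with the median of means. For a variable with second moment at most $V$, it has error at most $\tau$ with probability $1-\delta$ from $O((1+V/\tau^2)\ln\frac1\delta)$ samples \citep[see][]{lm}. Our density estimate is
\begin{equation}\label{e:ridge}
\wh q=\wh\theta\cdot\psi,\qquad\wh\theta=(\wh G+\lambda I)^{-1}\wh b,\qquad\lambda=4^{-d}.
\end{equation}

\begin{lem}[Warm starts give densities]\label{l:ridge}
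Let $0<\eta,\delta\le\frac12$ and $d=\lceil\log_2(3H/\eta)\rceil=O(r^2+\ln(K/\eta))$. With time and samples $(2n)^{O(d)}\ln\frac1\delta$, the estimate \eqref{e:ridge} satisfies $\|\wh q-p\|_1\le\eta$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
Since $\gamma_{c_j}\le Kw$, every coordinate of $\phi$ satisfies $\E_w\phi_{j,\mk}^4\le K^3\E_{\gamma_0}h_\mk^4\le K^316^d$. By Cauchy--Schwarz, any two coordinates $\phi_a,\phi_{a'}$ satisfy
\[
\E_w(\phi_a\phi_{a'})^2\le K^316^d,\qquad
\E_p\phi_a^2\le\|p\|_*(\E_w\phi_a^4)^{1/2}\le HK^{3/2}4^d .
\]
Both bounds are $2^{O(d)}$, because $K\le H^2\le4^d$. Within the stated budget we can therefore estimate all entries of $G$ and $b$ to accuracy $\lambda/(2M)$, with probability $1-\delta$, and solve the linear system. On this event $\|\wh G-G\|_{\mathrm{op}}\le\lambda/2$ and $|\wh b-b|\le\lambda/2$. In particular $\wh G+\lambda I$ is invertible.

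The vector $\theta_\lambda=(G+\lambda I)^{-1}b$ minimizes $\|p-\theta\cdot\psi\|_*^2+\lambda|\theta|^2$. By Lemma~\ref{l:approx} the minimum is at most $2\lambda H^2$, so
\[
|\theta_\lambda|\le\sqrt2H,\qquad\|p-\theta_\lambda\cdot\psi\|_*\le\sqrt{2\lambda}\,H .
\]
Let $z=\wh\theta-\theta_\lambda$. The vector $(\wh G+\lambda I)z=(\wh b-b)-(\wh G-G)\theta_\lambda$ has norm at most $\sqrt2\lambda H$. Hence
\[
z^\top Gz+\tfrac\lambda2|z|^2\le z^\top(\wh G+\lambda I)z\le\sqrt2\lambda H|z|\le\lambda H^2+\tfrac\lambda2|z|^2 .
\]
Thus $\|z\cdot\psi\|_*^2=z^\top Gz\le\lambda H^2$, and $\|\wh q-p\|_1\le\|\wh q-p\|_*\le3\cdot2^{-d}H\le\eta$.
\end{proof}

The same lemma estimates $q_{\sigma^2}$ from $r\sigma$-warm starts, for any $\sigma\ge1$. Divide the warm starts and the samples from $q_{\sigma^2}$ by $\sigma$, fit, and scale back. This does not change $L^1$ distances.

\section{From coarse to fine noise levels}\label{s:warm}

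\subsection{Maintaining warm starts}

Let $Y=\mu+\sigma\xi$. The noise has length about $\sigma\sqrt n$, but only a few of its directions matter for deciding which warm start is nearest to $Y$.

\begin{lem}\label{l:nearest}
Let $\cC$ be a set of $r$-warm starts, and let $c(Y)$ be its point nearest to $Y$. For $z\ge0$,
\[
\Pj\big(|\mu-c(Y)|>3r+2\sigma z\big)\le|\cC|\,e^{-z^2/2}.
\]
\end{lem}

\begin{proof}
Fix $\mu$ and a point $c'\in\cC$ within $r$ of it. For $c\ne c'$ let $u_c=(c-c')/|c-c'|$. Except with probability $|\cC|e^{-z^2/2}$, all $\langle\xi,u_c\rangle$ are at most $z$. If $c=c(Y)\neq c'$, the inequality $|Y-c|\le|Y-c'|$ then gives $\frac12|c-c'|\le\langle Y-c',u_c\rangle\le r+\sigma z$. So $|\mu-c|\le3r+2\sigma z$.
\end{proof}

\begin{lem}[Scores give warm starts]\label{l:warm}
Suppose $\E|\wh f(Y)-f_{\sigma^2}(Y)|\le\ep^5$. Then for $z>0$,
\begin{equation}\label{e:denoise}
\Pj\big(|\wh f(Y)-\mu|>12R+16\sigma\sqrt L+z\big)\le\frac\ep{2z}.
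\end{equation}
If $y_1,\dots,y_K\sim q_{\sigma^2}$ are independent and $K\ge\frac2\ep\ln\frac1{\ep\delta}$, then with probability at least $1-\delta$ the points $\wh f(y_j)$ are $(15R+16\sigma\sqrt L+1)$-warm starts.
\end{lem}

\begin{proof}
Let $a(Y)$ be the point of $\cA$ nearest to $Y$. Put $\rho=6R+8\sigma\sqrt L$ and $W=(|\mu-a(Y)|-\rho)_+$. By \eqref{e:net} and Lemma~\ref{l:nearest}, $\Pj(W>0)\le\ep^{-1}e^{-8L}=\ep^7$. Since $W\le2\bD$, we get $\E W\le2\ep^5$. Jensen's inequality gives $|f_{\sigma^2}(Y)-a(Y)|\le\rho+\E[W\mid Y]$, and so
\[
|\wh f(Y)-\mu|\le2\rho+W+\E[W\mid Y]+|\wh f(Y)-f_{\sigma^2}(Y)| .
\]
The last three terms have total expectation at most $5\ep^5\le\ep/2$. Markov's inequality gives \eqref{e:denoise}.

Fix $a\in\cA$. Since $\Pj(|\mu-a|\le R)\ge\ep$, taking $z=1$ shows that $|\wh f(Y)-a|\le R+2\rho+1$ with probability at least $\ep/2$. So, except with probability $\ep^{-1}e^{-K\ep/2}\le\delta$, every $a\in\cA$ is this close to some $\wh f(y_j)$. Every point of $\supp Q_0$ is within a further $2R$ of $\cA$.
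\end{proof}

\subsection{Proof of Theorem~\ref{t:main} and Corollary~\ref{c:cover}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Run Algorithm~\ref{alg} with
\begin{equation}\label{e:params}
\begin{gathered}
J=\lceil\log_2\bD\rceil,\qquad r=70(R+\sqrt L),\qquad\eta=\ep^{64},\qquad S=\lceil\ep^{-15}\rceil,\\
\delta'=\frac\delta{2J+1},\qquad K=\Big\lceil\frac2\ep\ln\frac1{\ep\delta'}\Big\rceil .
\end{gathered}
\end{equation}
The $J+1$ fits and the $J$ updates of the warm starts all use fresh samples, and each is allowed failure probability $\delta'$. The total failure probability is at most $\delta$.

\emph{Learning.} We show by induction that round $\sigma$ begins with $r\sigma$-warm starts. This holds for $\sigma=2^J$, since $\bD\le2^J$. If it holds for $\sigma$, Lemma~\ref{l:ridge} gives $\|\wh q-q_{\sigma^2}\|_1\le\eta$. By Lemma~\ref{l:score} and $n\le1/\ep$,
\begin{equation}\label{e:accurate}
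\E_{q_v}|\wh f_v-f_v|\le4\ep^{15/2}+4\ep^{62}\le\ep^5
\qquad\text{whenever }\ \sigma^2+\ep^{16}\le v\le\ep^{-16}.
\end{equation}
This range contains $v=4\sigma^2$, because $1\le\sigma\le2\bD$. If $\sigma\ge2$, Lemma~\ref{l:warm} at noise level $2\sigma$ shows that the new points are warm starts of radius $15R+32\sigma\sqrt L+1\le r\sigma/2$. This completes the induction. The last round has $\sigma=1$ and yields the claimed density estimate.

\emph{Generation.} For $\sigma=1$, the range in \eqref{e:accurate} contains every $v=S/i$ with $1\le i<S$, because $S\le\ep^{-16}$. Since $|\wh f_v-f_v|\le2\bD$, Lemma~\ref{l:sampler} gives
\[
\KL(P_0\,\|\,\wh P)\le17\ep^7+\bD\ep^5\le2\ep^2 .
\]
By Pinsker's inequality the TV distance is at most $\ep$.

\emph{Complexity.} The degree in Lemma~\ref{l:ridge} is $d=O(R^2+L+\ln\ln\frac1\delta)$. The numbers $J$, $K$ and $S$ are $2^{O(d)}$, and evaluating a denoiser takes time $(2n)^{O(d)}$. The total cost is therefore $(2n)^{O(d)}\ln\frac1\delta$. Finally, $(2n)^{\ln\ln(1/\delta)}=(\ln\frac1\delta)^{\ln(2n)}$, with $\ln(2n)\le2L$ and $\ln\frac1\delta\ge2$. So the cost is $(n\ln\frac1\delta)^{O(R^2+L)}$.
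\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cover}]
Apply Theorem~\ref{t:main} with accuracy $\ep/(C^lnDR_0)$.
\end{proof}

\appendix

\section{Piecewise polynomial regression}\label{s:original}

Nothing above depends on this appendix. Here we analyze the learning part of Algorithm 1 of \citet{gkl} itself. We follow their outline: localize, differentiate with replicas, smooth, and change measure. The main saving comes from using the Laplacian in place of the Ornstein--Uhlenbeck generator, which makes all derivative bounds pointwise.

We keep the normalization of Section~\ref{s:notation} and run their procedure with the parameter bounds given there. It visits a decreasing sequence of times $t$, with $\sigma^2=1+t$, starting from $\cC=\{0\}$.

\begin{itemize}
\item \emph{Regression.} At each time, draw $N$ fresh copies of $X\sim P_0$, $Y=X+\sqrt t\,\xi$ and $T=Y+\sigma^2(X-Y)/t$. On the Voronoi cell $V_c$ of each $c\in\cC$, fit $T$ by least squares with $\sum_{|\mk|\le d}b_\mk h_\mk((Y-c)/\sigma)$, subject to $\sum_\mk|b_\mk|^2\le(2\bD)^2$. Call such piecewise polynomials \emph{feasible}, and call the fitted one $\wh g$.
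\item \emph{Update.} Whenever $t$ has halved, apply $\wh g$ to $\Theta(\ep^{-2}\ln\frac1{\ep\delta})$ fresh samples from $q_{\sigma^2}$. Greedily choose up to $\Theta(L/\ep)$ balls of radius $\Theta(R+\sigma\sqrt L)$, each centered at an uncovered denoised point and containing as many uncovered points as possible. Their centers form the new $\cC$. The three implied constants are taken sufficiently large.
\end{itemize}

\begin{thm}\label{t:original}
For every $C_0\ge10$ there is a $C$ with the following property. Suppose there are at most $\ep^{-C_0}$ times, all in $[\ep^{C_0},\ep^{-C_0}]$, that the first is at least $\bD^2$, and that consecutive values of $\sigma^2$ differ by a factor of at most $2$. Let $d\ge C(R^2+L)^3L^2$ and $N\ge(n\ln\frac1\delta)^{Cd}$. Then with probability at least $1-\delta$, we have $\E_{q_{\sigma^2}}|\wh g-f_{\sigma^2}|^2\le\ep^{C_0}$ at every time.
\end{thm}

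Their degree $\Theta((L^3+R^6)L^4)$ is allowed. The conclusion is the $L^2$ accuracy required by the convergence theorem of \citet{benton}, which they use for generation. Alternatively, take $C_0=16$ and the variances in \eqref{e:sampler}, and apply Lemma~\ref{l:sampler}.

We use two standard inequalities. The first concerns the operator
\[
U_\tau g(c+x)=\E g(c+\tau x+\sqrt{1-\tau^2}\,\xi),
\]
which multiplies $h_\mk(\cdot-c)$ by $\tau^{|\mk|}$. Hypercontractivity \citep{nelson} says that $\|U_\tau g\|_{L^\beta(\gamma_c)}\le\|g\|_{L^2(\gamma_c)}$ for $\beta=1+\tau^{-2}$. It extends to vector-valued $g$ because $|U_\tau g|\le U_\tau|g|$. The second is the Marcinkiewicz--Zygmund inequality: for $\ell\ge2$, an average of $N$ independent copies of $W$ deviates from $\E W$ by $O(\sqrt{\ell/N})\,\|W\|_{L^\ell}$ in $L^\ell$.

\begin{lem}\label{l:poly}
Let $\cC$ be a set of $r\sigma$-warm starts, let $m\ge1$ be an integer, and let $\rho=3r+\sqrt{8m}$. If $d$ is at least a large constant times $\rho^6m^2$, then some feasible $g$ has $\E_{q_{\sigma^2}}|g-f_{\sigma^2}|^2=O(|\cC|\bD^2e^{-m})$.
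\end{lem}

\begin{proof}
The argument works for any bound $\bD$ on the support, so we may rescale to $\sigma=1$.

\emph{Localization.} Let $f^c$ be the denoiser for $Q_0$ conditioned on $B_\rho(c)$, or $0$ if that ball has no mass. Then $|f_1(y)-f^c(y)|\le2\bD\,\Pj(\mu\notin B_\rho(c)\mid Y=y)$. By Lemma~\ref{l:nearest},
\[
\E|f_1(Y)-f^{c(Y)}(Y)|^2\le4\bD^2|\cC|e^{-m}.
\]
It remains to approximate $f=f^c$ on $V_c$ for a fixed $c$.

\emph{Smoothing.} Let $\mu^1,\mu^2,\dots$ be independent draws from the posterior that defines $f(y)$, and put $u_i=\sum_{l\le i}(\mu^l-\mu^{i+1})$, so that $|u_i|\le2i\rho$. Differentiating the posterior expectation of a function of $\mu^1,\dots,\mu^i$ with respect to $y$ inserts a factor $u_i$. Hence
\[
\Delta^jf=\E\big[\mu^1\langle u_1,u_2\rangle\cdots\langle u_{2j-1},u_{2j}\rangle\big],\qquad|\Delta^jf|\le\bD(2\rho)^{2j}(2j)! .
\]
With $\zeta=1/(8\rho^2m)$, this gives $(\zeta/2)^j|\Delta^jf|/j!\le2^{-j}\bD$ for $j\le m$. Let $F_s=\sum_{j<m}(-s\Delta/2)^jf/j!$, a truncated backward heat flow. Then $|F_\zeta|\le2\bD$, and the heat equation gives
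\[
\frac{\partial}{\partial s}(F_s*\gamma_{0,s})=\frac{(-s)^{m-1}}{2^m(m-1)!}\,(\Delta^mf)*\gamma_{0,s}.
\]
Integrating over $[0,\zeta]$, we find that $\tilde f=F_\zeta*\gamma_{0,\zeta}$ satisfies $|\tilde f-f|\le2^{-m}\bD$ everywhere.

\emph{Truncation.} We have $\tilde f=U_\tau\tilde F$, where $\tau=(1+\zeta)^{-1/2}$ and $\tilde F(c+x)=F_\zeta(c+x/\tau)$. On $V_c$, let $g$ be the Hermite expansion of $\tilde f$ in $L^2(\gamma_c)$, cut off at degree $d$. It is feasible because $|\tilde f|\le2\bD$. Write $U_\tau=U_{\sqrt\tau}U_{\sqrt\tau}$, and use one factor to damp the degrees above $d$ and the other for hypercontractivity. This gives
\[
\|\tilde f-g\|_{L^\beta(\gamma_c)}\le2\bD\tau^{d/2},\qquad\beta=1+1/\tau .
\]

\emph{Change of measure.} Given $\mu\in\supp Q_0$, take $c'\in\cC$ within $r$ of it. On $V_c$ we have $\gamma_c\ge\gamma_{c'}$. So for $a\ge0$,
$\int_{V_c}\gamma_\mu^{1+a}\gamma_c^{-a}\le\int\gamma_\mu^{1+a}\gamma_{c'}^{-a}\le e^{a(1+a)r^2/2}$. By Minkowski's inequality,
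\begin{equation}\label{e:change}
\|\mathbf 1_{V_c}\,q_1/\gamma_c\|_{L^{1+a}(\gamma_c)}\le e^{ar^2/2}.
\end{equation}
H\"older's inequality with $a=2/(\beta-2)\le5/\zeta$ now gives
\[
\int_{V_c}|\tilde f-g|^2q_1\le4\bD^2(1+\zeta)^{-d/2}e^{5r^2/(2\zeta)}.
\]
This is at most $4\bD^2e^{-m}$ once $d$ exceeds a large constant times $r^2/\zeta^2+m/\zeta=O(\rho^6m^2)$. Summing over the cells and combining the three errors proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:original}]
Implied constants may depend on $C_0$. Each regression and each update is allowed failure probability $\delta\ep^{C_0}/2$. We maintain that $|\cC|=O(L/\ep)$ and that $\cC$ is a set of $r\sigma$-warm starts with $r=O(R+\sqrt L)$. This holds at the first time. Between updates $\sigma^2$ falls by a factor of at most $4$, so it suffices to check it just after each update.

\emph{Regression.} Lemma~\ref{l:poly}, with $m$ a large constant times $L$, gives a feasible $g$ with mean squared error at most $\ep^{C_0}/2$. We have $T=X-\xi/\sqrt t$, so $T-\mu$ is a centered Gaussian vector independent of $(\mu,Y)$. Thus $\E[T\mid Y]=f_{\sigma^2}(Y)$, and the population loss equals the mean squared error up to an additive constant.

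Up to a term that does not depend on the $b_\mk$, the empirical loss is a quadratic in them with $(2n)^{O(d)}$ coefficients. Each coefficient is an average of products of two factors. A factor is either a coordinate of $T$ or a feature $\mathbf 1_{V_c}(Y)h_\mk((Y-c)/\sigma)$. Let $\ell=\ln\frac1\delta\ge2$. A coordinate of $T$ has $L^{2\ell}$ norm at most $\ep^{-O(1)}\sqrt\ell$. A feature has $L^{2\ell}$ norm at most $e^{r^2}(4\ell)^{d/2}$, by \eqref{e:change} with $a=1$ and hypercontractivity. Both bounds are $\ell^{O(d)}$.

By the Marcinkiewicz--Zygmund inequality, the sum of the absolute deviations of all coefficients from their means has $L^\ell$ norm at most $(n\ell)^{O(d)}/\sqrt N$. By Markov's inequality, it exceeds $2e\ep^{-C_0}$ times this bound with probability at most $\delta\ep^{C_0}/2$. The feasible $b_\mk$ are bounded by $2\bD$. So for large $C$ the two quadratics differ by at most $\ep^{C_0}/4$ on the feasible set, and $\wh g$ has mean squared error at most $\ep^{C_0}$.

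\emph{Update.} Since $C_0\ge10$, inequality \eqref{e:denoise} applies to $\wh g$. Take $z=8$ and $\rho'=14R+16\sigma\sqrt L+8$. A denoised point falls in any given ball $B_{\rho'}(a)$, $a\in\cA$, with probability at least $15\ep/16$. It misses all these balls with probability at most $\ep/16$. By Chernoff bounds, we may assume that each ball holds at least an $\ep/2$ fraction of the points, and that at most an $\ep/8$ fraction lie in none.

Suppose a fraction $u\ge\ep/4$ of the points is uncovered. Since $|\cA|\le1/\ep$, the uncovered points in some $B_{\rho'}(a)$ make up at least an $\ep u/2$ fraction of all points. A ball of radius $2\rho'$ around one of them contains them all. Each greedy step therefore multiplies $u$ by at most $1-\ep/2$, and after $O(L/\ep)$ steps $u<\ep/4$. Every $B_{\rho'}(a)$ then contains a covered point. By \eqref{e:net}, the chosen centers are $O(R+\sigma\sqrt L)$-warm starts.
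\end{proof}

\end{document}
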